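\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\def\loe{>_{L}}
\def\loeeq{\geq_{L}}
\def\leqL{\leq_{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Exact Maximum Likelihood for Causal Vector Autoregressions:\\ A Convex Program and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact Gaussian log likelihood of a causal vector autoregression (VAR) is a nonconcave function on a nonconvex set, and the methods in use for maximizing it are local. We give a convex relaxation of the problem and characterize the samples for which it returns the exact maximum likelihood estimator. The characterization also gives a test, based on two Stein equations, that can certify a root of the likelihood equations as the unique global maximum.

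For $n+p$ observations from a mean zero causal Gaussian VAR$(p)$ in $m$ variables, the estimator is unique and solves the convex program with probability at least $1-\delta$ once $n\geq c\,T\{m+\log(T/\delta)\}\log^2(eT)$. Here $c$ is an absolute constant and $T$ is the peak of a standardized spectral density. It is of order $p$ for well conditioned processes, and is at most $2mp/(1-\rho)$ when the largest root has modulus $\rho$. The result extends to misspecified Gaussian processes whose spectral density is dominated by a multiple of that of their VAR approximation. It comes with a relative error bound for the fitted spectral density, uniform in frequency.

Some restriction on the sample is needed. For arbitrary data, approximating the maximized log likelihood within $n^{1-\eta}$, for any fixed $\eta\in(0,1)$, is NP-hard already for the VAR$(1)$ of growing dimension. Under the exponential time hypothesis there is no polynomial time algorithm even for scalar autoregressions of growing order.\\
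\\
\noindent{\bf keywords}: Exact likelihood; Convex relaxation; Block Toeplitz matrix; Stein equation; NP-hardness
\end{abstract}

\section{Introduction}

This article shows that, under an explicit condition on the sample, the exact maximum likelihood estimator (MLE) of a causal vector autoregression is the solution of one convex optimization problem. For well conditioned Gaussian autoregressions the condition holds with high probability at sample sizes within logarithmic factors of those at which least squares is first defined. We also show that, with no condition on the sample, computing the estimator is NP-hard.

The usual estimators of a VAR each have a drawback. Least squares can return an explosive model. The Yule--Walker estimator is causal, but can be inaccurate for persistent series. The exact MLE includes the stationary density of the initial observations and is therefore causal, but it has no closed form. Roy, McElroy and Linton \cite{rml} found it markedly more accurate than Yule--Walker near the causal boundary. They regarded direct constrained maximization as intractable, and removed the constraints by a parameterization through positive definite block Toeplitz matrices. Related parameterizations appear in \cite{ansley,heaps,paulin}, and an iterative algorithm for the exact likelihood in \cite{pham}. These methods keep a local search inside the causal region. They do not tell us whether the search has found the MLE.

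Global results for finite samples are scarce. The scalar models of order one and two are treated in \cite{hasza,minozzo}. For higher scalar orders, Am\'endola and Riffo \cite{amendola} count the complex roots of the likelihood equations, and the counts grow quickly with the order. The concavity results of \cite{zwiernik} for linear covariance models require many independent replicates. Convex optimization has been used to obtain stable estimates by changing the criterion \cite{lacy,jongeneel}, and inside the steps of an EM algorithm \cite{umenberger}. Closest to our construction is that of Songsiri, Dahl and Vandenberghe \cite{songsiri}. They replace the quadratic form in the \emph{conditional} likelihood by a positive semi-definite matrix variable, and show that this loses nothing when the sample moment matrix is block Toeplitz. We borrow that lifting.

Our additional step is to lift the forward model, the backward model and the stationary precision matrix together. Stationarity is then a linear constraint, and the exact negative log likelihood is convex. Theorem~\ref{thm:cert} says precisely when the resulting relaxation is exact: the forecasts and backcasts of the fitted model must not carry too much excess variation relative to the length of the sample. Theorems~\ref{thm:det} and~\ref{thm:gauss} verify this under deterministic and probabilistic conditions, with constants that do not depend on the dimension, the order or the model. To our knowledge these are the first finite sample guarantees of uniqueness and global computability for the exact MLE in general dimension and order.

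Theorem~\ref{thm:hard} shows that the intractability asserted in \cite{rml} is real in the worst case, and that no parameterization removes it. Stabilization by static output feedback was recently shown to be NP-hard \cite{ahmadi,liu,lofberg}. Those results do not apply directly, because the moment matrix of a single series differs from a block Toeplitz matrix only through its two ends. The hard instances have to be built within this narrow class.

We consider mean zero models without moving average terms. All proofs are in the Appendix.

\section{Causal VAR Process}

In this section we fix notation and state the estimation problem.

\subsection{Background}

Consider the $m$-dimensional model
\[
X_t=\Phi_1X_{t-1}+\cdots+\Phi_pX_{t-p}+Z_t,\qquad Z_t\stackrel{iid}{\sim}N(0,\Sigma),
\]
with parameter $\theta=(\Phi,\Sigma)$, where $\Phi=[\Phi_1,\ldots,\Phi_p]$. Put $d=mp$. The \emph{roots} of the model are the $d$ zeros of $\det(z^p1_m-\Phi_1z^{p-1}-\cdots-\Phi_p)$, where $1_m$ is the identity matrix. The model is \emph{causal} if all roots have modulus less than one. Let $\loeeq$ and $\loe$ denote the Loewner order, and let $\mathfrak P$ be the set of causal parameters with $\Sigma\loe0$.

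Define the stacked vectors
\[
s_t=(X_t',\ldots,X_{t-p+1}')',\qquad \xi_t=(X_t',\ldots,X_{t-p}')',
\]
and the selection matrices $J_1,J_0$ for which $J_1\xi_t=s_t$ and $J_0\xi_t=s_{t-1}$. Blocks of a $(d+m)\times(d+m)$ matrix are indexed by $0,\ldots,p$. We use the operator
\[
\nabla U=J_1UJ_1'-J_0UJ_0'\qquad\mbox{and its adjoint}\qquad \nabla^*P=J_1'PJ_1-J_0'PJ_0 .
\]
A symmetric matrix $U$ is block Toeplitz iff $\nabla U=0$.

For $\theta\in\mathfrak P$, let $\Gamma_p$ and $\Gamma$ be the stationary variances of $\xi_t$ and $s_t$. The map $\theta\mapsto\Gamma_p$ is a bijection from $\mathfrak P$ onto the positive definite block Toeplitz matrices, and the Yule--Walker equations invert it (\cite{whittle}; see also \cite[Theorem 4.1]{rml}).

The symbol $\int$ denotes the average over the unit circle. The spectral density $f_\theta$ is normalized so that $\int f_\theta$ is the variance of $X_t$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_\infty$ for its supremum over the circle.

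\subsection{Estimation and Need for a Global Method}

The sample is $X_{1-p},\ldots,X_n$. Let
\[
S=\sum_{t=1}^n\xi_t\xi_t',\qquad\mbox{so that}\qquad \nabla S=s_ns_n'-s_0s_0' ,
\]
and let $A=[1_m,-\Phi]$. Up to a constant, minus twice the exact log likelihood is the \emph{deviance}
\be
D(\theta)=n\log\det\Sigma+\tr(A'\Sigma^{-1}AS)+\log\det\Gamma+s_0'\Gamma^{-1}s_0 .
\label{dev}
\ee
An MLE is a minimizer of $D$ over $\mathfrak P$.

The first two terms of \eqref{dev} form the conditional deviance, whose unconstrained minimizer is least squares. The last two depend on $\theta$ through the solution of a Stein equation. In general neither $D$ nor $\mathfrak P$ is convex. A homeomorphic change of parameters preserves local minima, so it cannot settle global optimality. We therefore enlarge the parameter space.

\section{First order vector autoregression}

The idea is easiest to see when $p=1$. The joint density of two consecutive observations can be factored in either direction of time. Let $\xi_t'F\xi_t$, $\xi_t'B\xi_t$ and $X_t'PX_t$ be the quadratic forms in the forward transition density, the backward transition density and the stationary density. Equality of the two factorizations gives
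\[
F+\begin{pmatrix}0&0\\0&P\end{pmatrix}=B+\begin{pmatrix}P&0\\0&0\end{pmatrix}.
\]
This expresses stationarity by a linear equation. The deviance equals
\[
\tr(FS)+X_0'PX_0-\log\det P-n\log\det F_{00},
\]
which is convex in $(F,P)$. All that remains of the nonconvexity is that the positive semi-definite matrices $F$ and $B$ have rank $m$.

We drop the rank conditions. A genuine model has $\det F_{00}=\det B_{11}$, but a relaxed one need not. We use the smaller determinant, which preserves convexity and tightens the relaxation.

For $m=1$, with coefficient $\phi$ and stationary variance $\Gamma$, Theorem~\ref{thm:cert} below says that a root of the likelihood equations solves the relaxed problem iff
\be
\frac{(X_n^2/\Gamma-1)_++(X_0^2/\Gamma-1)_+}{1-\phi^2}\leq n .
\label{scalar}
\ee
This can hold when least squares is explosive. For the sample $(0,1,1.1)$ the least squares coefficient is $1.1$, the MLE is about $0.65$, and the left side of \eqref{scalar} is about $1.3<2$. It can also fail at the MLE: for the sample $(0,1,2)$ the left side is about $2.5$.

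\section{Convex Formulation for Causal VAR$(p)$}

We now give the general program, characterize its exactness, and show that it is exact for typical samples.

\subsection{Block Toeplitz relaxation}

For $\theta\in\mathfrak P$, let $A_b\xi_t$ be the error in predicting $X_{t-p}$ from $s_t$, and let $\Sigma_b$ be its variance. Put
\[
F_\theta=A'\Sigma^{-1}A,\qquad B_\theta=A_b'\Sigma_b^{-1}A_b,\qquad P_\theta=\Gamma^{-1}.
\]
Inverting $\Gamma_p$ by blocks in its two nested forms gives
\[
\Gamma_p^{-1}=F_\theta+J_0'P_\theta J_0=B_\theta+J_1'P_\theta J_1,\qquad \det\Sigma=\det\Sigma_b .
\]
This is the Christoffel--Darboux identity for matrix orthogonal polynomials \cite{damanik}. Consider the convex program
\be
\begin{array}{ll}
\mbox{minimize}&\mathcal D(F,B,P)=\tr(FS)+s_0'Ps_0-\log\det P\\[2pt]
&\hspace{25mm}-\,n\min\{\log\det F_{00},\,\log\det B_{pp}\}\\[4pt]
\mbox{subject to}&F-B=\nabla^*P,\qquad F\loeeq0,\quad B\loeeq0,\quad P\loe0 .
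\end{array}
\label{prog}
\ee
Every triple $(F_\theta,B_\theta,P_\theta)$ is feasible and has objective value $D(\theta)$. Thus the value of \eqref{prog} is always a lower bound for the deviance. If such a triple solves \eqref{prog}, then $\theta$ is an MLE. It is read off from the solution as $\Sigma=F_{00}^{-1}$ and $\Phi_j=-F_{00}^{-1}F_{0j}$.

\subsection{Stein equations and global optimality}

Let $L_f=\Gamma_pJ_0'\Gamma^{-1}$ and $L_b=\Gamma_pJ_1'\Gamma^{-1}$ be the coefficients in the regressions of $\xi_t$ on $s_{t-1}$ and on $s_t$. Then $C_f=J_1L_f$ is the companion matrix of the model, and $C_b=J_0L_b=\Gamma C_f'\Gamma^{-1}$ is its backward version. Both are Schur stable. Hence the Stein equations
\be
E_f-C_fE_fC_f'=s_ns_n'-\Gamma,\qquad E_b-C_bE_bC_b'=s_0s_0'-\Gamma
\label{stein}
\ee
have unique solutions. The left side of the first is the generalized Stein transformation of \cite{rml}. The matrix $E_f$ is the sum, over $t\geq n$, of the excess of $\mathbb E_\theta[s_ts_t'\mid s_n]$ over $\Gamma$. The matrix $E_b$ is the corresponding sum over the past.

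The likelihood equations say that the sample, extended in both directions, has the moments of the model. This is a form of the backforecasting idea of \cite{box}.

\begin{proposition}\label{prop:score}
Let $U=S+L_fE_fL_f'+L_bE_bL_b'-n\Gamma_p$. For $\theta\in\mathfrak P$ the following are equivalent: $\theta$ is a critical point of $D$; $AU=0$; $U=0$.
\end{proposition}

Let $\lambda_+(\cdot)$ be the larger of zero and the largest eigenvalue. Define the \emph{end effect} of $\theta$ by
\[
\mathcal E(\theta)=\lambda_+(\Gamma^{-1}E_f)+\lambda_+(\Gamma^{-1}E_b).
\]

\begin{thm}\label{thm:cert}
For any sample and any $\theta\in\mathfrak P$, the triple $(F_\theta,B_\theta,P_\theta)$ solves \eqref{prog} iff $\theta$ is a critical point of $D$ and $\mathcal E(\theta)\leq n$. If $\theta$ is a critical point and $\mathcal E(\theta)<n$, then this triple is the only solution of \eqref{prog}, and $\theta$ is the unique MLE.
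\end{thm}

\begin{remark}
The theorem can be used without solving \eqref{prog}. Given a critical point found by any local method, one solves \eqref{stein} and computes two eigenvalues. If $\mathcal E(\theta)<n$, no other starting value can lead to a higher likelihood.
\end{remark}

\subsection{Exactness of the relaxation}

Fix a reference model $\theta_0\in\mathfrak P$, and use it to standardize the sample:
\[
y_t=\Gamma^{-1/2}s_t,\qquad e_t=\Sigma^{-1/2}A\xi_t .
\]
Then $y_t=Cy_{t-1}+be_t$, where $C=\Gamma^{-1/2}C_f\Gamma^{1/2}$ and the $d\times m$ matrix $b$ satisfies $CC'+bb'=1_d$. Define
\[
R(z)=(1_d-zC)^{-1}b,\qquad T=\|R\|_\infty^2,\qquad \|Y\|_R=\|R^*Y\|_\infty ,
\]
the last for any matrix $Y$ with $d$ rows. Under $\theta_0$ the spectral density of $y_t$ is $RR^*$, and $T$ is its peak. We call $T$ the \emph{memory} of $\theta_0$. It is unchanged by nonsingular linear transformations of $X_t$.

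\begin{proposition}\label{prop:T}
Let $\lambda_1,\ldots,\lambda_d$ be the roots of $\theta_0$, and let $\rho=\max_i|\lambda_i|$. Then
\[
\max\Big\{p,\ \frac{1+\rho}{1-\rho}\Big\}\leq T\leq\sum_{i=1}^d\frac{1+|\lambda_i|}{1-|\lambda_i|}.
\]
If $M\leqL f_{\theta_0}\leqL\chi M$ on the circle for a constant matrix $M\loe0$, then $T\leq\chi p$.
\end{proposition}

The next theorem makes no assumption on how the sample was generated.

\begin{thm}\label{thm:det}
There are absolute constants $c_0,c_1>0$ with the following property. Let $\theta_0\in\mathfrak P$, and put $K=\sum_{t=1}^ny_{t-1}e_t'$ and $V=\sum_{t=1}^ne_te_t'$. Suppose that
\be
\max\{\|K\|_R,\ \|V-n1_m\|\}\leq n\epsilon,\qquad \max\{\|y_0\|_R^2,\ \|y_n\|_R^2,\ T\}\leq n\epsilon^2
\label{cond}
\ee
for some $0<\epsilon\leq c_0/\log(eT)$. Then the MLE $\hat\theta$ exists and is unique, and its triple is the only solution of \eqref{prog}. Moreover, at every frequency,
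\be
(1-c_1\epsilon)f_{\theta_0}\leqL f_{\hat\theta}\leqL(1+c_1\epsilon)f_{\theta_0}.
\label{rel}
\ee
\end{thm}

\begin{remark}
If the least squares fit belongs to $\mathfrak P$, it can serve as $\theta_0$. Then $K=0$ and $V=n1_m$, and \eqref{cond} involves only the fitted memory and the two ends of the sample.
\end{remark}

\begin{thm}\label{thm:gauss}
There are absolute constants $c_2,c_3>0$ with the following property. Let $\{X_t\}$ be a mean zero stationary Gaussian process with spectral density $f$, such that $\xi_t$ has a nonsingular variance. Let $\theta_0\in\mathfrak P$ be the VAR$(p)$ with the same autocovariances up to lag $p$, and let $T$ be its memory. Suppose that $f\leqL\kappa f_{\theta_0}$. If $0<\delta<1$ and
\be
n\geq c_2\,\kappa T\{m+\log(T/\delta)\}\log^2(eT),
\label{size}
\ee
then, with probability at least $1-\delta$, the conclusions of Theorem~\ref{thm:det} hold with
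\[
\epsilon=c_3\big[\kappa T\{m+\log(T/\delta)\}/n\big]^{1/2}.
\]
\end{thm}

For a correctly specified model $\kappa=1$, and Proposition~\ref{prop:T} makes \eqref{size} explicit. Take $\delta$ fixed. If $\chi$ is bounded, the required sample size is of order $mp$ up to logarithmic factors in $p$. Least squares is not even defined for $n<mp$, and $n$ may be far smaller than the number $m^2p$ of coefficients. If instead $m$ and $p$ are fixed, it suffices that $1-\rho$ exceed a multiple of $(\log n)^3/n$. This holds whatever the innovation variance, the eigenvectors and the multiplicities of the roots.

\section{Computation}

\subsection{Solving the program}

Program \eqref{prog} has $O(d^2)$ variables, and the data enter only through $S$, $s_0$ and $n$. Take the trace of the linear constraint against $1_{d+m}$ and against $\diag(p,p-1,\ldots,0)\otimes1_m$. This gives $\tr B=\tr F$ and $\tr P\leq p\tr F$. If $S\loe0$, the sublevel sets of $\mathcal D$ are therefore compact, and the minimum is attained. For rational data the ellipsoid method \cite{gls} computes it in time polynomial in the length of the input and the number of digits required.

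\subsection{Arbitrary samples}

One might hope that a better relaxation or parameterization would work for every sample. The next result rules this out under standard complexity assumptions. We use the following consequence of the exponential time hypothesis (ETH) of \cite{ip}: satisfiability of 3-CNF formulas in $\nu$ variables cannot be decided in time $2^{o(\nu)}$.

\begin{thm}\label{thm:hard}
Fix $\eta\in(0,1)$. Consider samples with $S\loe0$ and $mp\leq n^\eta$, whose entries are integers of absolute value at most $n$. Consider the problem of computing $\inf_{\mathfrak P}D$ within an additive error of $n^{1-\eta}$.
\begin{enumerate}
\item[(i)] For $p=1$, with $m$ part of the input, the problem is NP-hard.
\item[(ii)] For $m=1$, with $p$ part of the input, it cannot be solved in time $n^{o(\log n/\log\log n)}$ unless ETH fails.
\end{enumerate}
Both statements also hold for the infimum of the conditional deviance over $\mathfrak P$.
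\end{thm}

The deviance can be evaluated in polynomial time, so it is equally hard to find a causal parameter within this margin of the optimum. The unconstrained conditional problem is a linear regression. The last sentence of the theorem therefore shows that the causality constraint alone creates the difficulty.

\section{Discussion}

The exact likelihood of a causal VAR has a convex structure that appears when both directions of time are modeled at once. It yields the global maximum when the end effect of the fitted model is less than the sample size, and Gaussian samples satisfying \eqref{size} meet this condition with high probability. The hard samples of Theorem~\ref{thm:hard} are at the other extreme, since they are dominated by their last observation.

The results have limits. We have not computed the constants in Theorems~\ref{thm:det} and~\ref{thm:gauss}, and we report no simulations. Theorem~\ref{thm:gauss} does not cover roots within a distance of order $1/n$ of the unit circle, although Theorem~\ref{thm:cert} can still be checked there sample by sample. We do not know whether the product $mT$ in \eqref{size} is needed when only a few roots are persistent. Moving average terms destroy the Markov property on which \eqref{prog} rests, and would require a different idea.

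\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}\setcounter{equation}{0}

Let $\iota_0$ and $\iota_p$ be the first and last block columns of $1_{d+m}$. The kernels of $A$ and $A_b$ are the ranges of $L_f$ and $L_b$, and
\be
\Gamma_p=L_f\Gamma L_f'+\iota_0\Sigma\iota_0'=L_b\Gamma L_b'+\iota_p\Sigma_b\iota_p' .
\label{decomp}
\ee
Since $J_0L_f=J_1L_b=1_d$, the equations \eqref{stein} are equivalent to
\be
\nabla(L_fE_fL_f')=\Gamma-s_ns_n',\qquad \nabla(L_bE_bL_b')=s_0s_0'-\Gamma .
\label{stein2}
\ee

\begin{proof}[Proof of Proposition~\ref{prop:score}]
Let a dot denote the derivative along a curve in $\mathfrak P$, and drop the subscript $\theta$. Then
\[
\dot D=\tr(S\dot F)+\tr\{(s_0s_0'-\Gamma)\dot P\}-n\tr(\Sigma\dot F_{00}).
\]
From $AL_f=0$ and $A_bL_b=0$ we get $L_f'\dot FL_f=0$ and $L_b'\dot BL_b=0$. The first identity and \eqref{decomp} give $\tr(\Gamma_p\dot F)=\tr(\Sigma\dot F_{00})$. The second, together with $\dot F=\dot B+\nabla^*\dot P$ and \eqref{stein2}, gives $\tr(L_bE_bL_b'\dot F)=\tr\{(s_0s_0'-\Gamma)\dot P\}$. Hence
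\[
\dot D=\tr(U\dot F)=\tr(AUA'\dot F_{00})-2\tr(\Sigma^{-1}AUJ_0'\dot\Phi').
\]
The rows of $A$ and $J_0$ form a basis, so $\theta$ is critical iff $AU=0$.

If $AU=0$, then $U=L_fML_f'$ for a symmetric $M$. By \eqref{stein2}, $\nabla U=0$, that is, $M=C_fMC_f'$. Since $C_f$ is stable, $M=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Let $\theta$ be critical with $\mathcal E(\theta)\leq n$. Choose $n_f,n_b\geq0$ with sum $n$ such that
\[
M_f=n_f\Gamma-E_f\loeeq0,\qquad M_b=n_b\Gamma-E_b\loeeq0 .
\]
By Proposition~\ref{prop:score} and \eqref{decomp}, $S=S_f+S_b$, where
\be
S_f=L_fM_fL_f'+n_f\iota_0\Sigma\iota_0',\qquad S_b=L_bM_bL_b'+n_b\iota_p\Sigma_b\iota_p' .
\label{split}
\ee
By \eqref{stein2}, $\nabla S_b=\Gamma-s_0s_0'$. Therefore every feasible triple satisfies
\[
\tr(FS)+s_0'Ps_0=\tr(FS_f)+\tr(BS_b)+\tr(P\Gamma).
\]
Put $\psi(X,Y)=\tr(XY)-\log\det X$, which is minimized over $X$ only at $X=Y^{-1}$. A minimum of two numbers is at most any weighted average of them, so
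\begin{align*}
\mathcal D(F,B,P)\geq{}&\tr(L_f'FL_fM_f)+\tr(L_b'BL_bM_b)\\
&+n_f\psi(F_{00},\Sigma)+n_b\psi(B_{pp},\Sigma_b)+\psi(P,\Gamma).
\end{align*}
The triple of $\theta$ gives equality and minimizes each of the five terms. It therefore solves \eqref{prog}.

If $\mathcal E(\theta)<n$, we can take $n_f>0$ and $M_f\loe0$. Any solution then has $P=\Gamma^{-1}$, $F_{00}=\Sigma^{-1}$ and $FL_f=0$. These force $F=F_\theta$, and the constraint gives $B=B_\theta$. Any other MLE would also give a solution. Since $F_\theta$ determines $\theta$, the MLE is unique.

Conversely, suppose that the triple of $\theta$ solves \eqref{prog}. Then $\theta$ minimizes $D$ on the open set $\mathfrak P$, so it is critical. Adding the identity to $F_\theta$ and $B_\theta$ gives a strictly feasible point, so the Karush--Kuhn--Tucker conditions hold. They provide weights $n_f,n_b\geq0$ with sum $n$ for the two log determinants, and a symmetric multiplier $S_b$ for the linear constraint. With $S_f=S-S_b$, they state that $\nabla S_b=\Gamma-s_0s_0'$, and that
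\[
S_f-n_f\iota_0\Sigma\iota_0'\qquad\mbox{and}\qquad S_b-n_b\iota_p\Sigma_b\iota_p'
\]
are positive semi-definite and are annihilated by $F_\theta$ and $B_\theta$, respectively. Thus \eqref{split} holds for some $M_f,M_b\loeeq0$. Apply $\nabla$ to \eqref{split}, using \eqref{decomp} and $\nabla S_f=s_ns_n'-\Gamma$. This shows that $n_f\Gamma-M_f$ and $n_b\Gamma-M_b$ solve \eqref{stein2}. They therefore equal $E_f$ and $E_b$, and $\mathcal E(\theta)\leq n_f+n_b=n$.
\end{proof}

From $CC'+bb'=1_d$ we have, on the unit circle,
\be
RR^*=\sum_{k\geq0}C^kz^k+\sum_{k\geq1}C'^k\bar z^k .
\label{poisson}
\ee
In particular $\int RR^*=1_d$, and so $\|Y\|\leq\|Y\|_R$.

\begin{proof}[Proof of Proposition~\ref{prop:T}]
By \eqref{poisson}, $\tr(RR^*)=\sum_i(1-|\lambda_i|^2)/|1-z\lambda_i|^2$, which gives the upper bound. If $v$ is a unit eigenvector of $C$ for $\lambda_i$, then $v^*RR^*v$ is the $i$th term of this sum. This gives $T\geq(1+\rho)/(1-\rho)$. Next, $RR^*$ has rank at most $m$ and average trace $mp$, so $T\geq p$. Finally, under the stated bounds on $f_{\theta_0}$, the spectral density of $s_t$ is at most $\chi p\,(1_p\otimes M)$, while $\Gamma\loeeq1_p\otimes M$.
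\end{proof}

To prove Theorem~\ref{thm:det} we need a lemma. Below, $c$ denotes an absolute constant that may change from line to line, and $\ell=\log(eT)$. For a $d\times d$ matrix $M$, let $\|M\|_{R\to R}$ be the supremum of $\|MY\|_R/\|Y\|_R$ over nonzero matrices $Y$ with $d$ rows. This norm is submultiplicative. It dominates the spectral radius, and hence dominates $\|M\|$ when $M$ is symmetric.

\begin{lemma}\label{lem:kernel}
Let $C$ be Schur stable with $CC'+bb'=1_d$, and let $y\in\mathbb R^d$.
\begin{enumerate}
\item[(a)] $\|C^k\|^2\leq T/(k+1)$ and $\sum_{k\geq0}\|C^k\|\leq10T$.
\item[(b)] For bounded matrix functions $h$ of compatible size, $\|\int Rh\|_R\leq\ell\|h\|_\infty$ and $\|\int RhR^*\|_{R\to R}\leq\ell\|h\|_\infty$.
\item[(c)] The matrices $\mathcal F(y)=\sum_{k\geq0}C^kyy'C'^k$ and $\sum_{k\geq0}C'^kyy'C^k$ have spectral norm at most $\|y\|_R^2$.
\item[(d)] $\|\mathcal F(y)\|_{R\to R}\leq c\,\ell^2\|y\|_R^2$.
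\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{poisson} and Parseval's identity, $\sum_k\|C^kv\|^2\leq\int\|RR^*v\|^2\leq T\|v\|^2$. The terms are nonincreasing because $\|C\|\leq1$, which gives the first bound. It follows that $\|C^k\|\leq1/2$ for $k=\lceil4T\rceil$, which gives the second.

(b) We use the kernel identity for the characteristic function of a contraction \cite{nagy}. Complete the rows of $[C,b]$ to an orthogonal matrix $O$. Since $R=zCR+b$,
\[
O\begin{pmatrix}zR(z)\\1_m\end{pmatrix}=\begin{pmatrix}R(z)\\ \Theta(z)\end{pmatrix}
\]
for some $m\times m$ function $\Theta$. Taking inner products gives
\[
(1-\bar zw)R(z)^*R(w)=1_m-\Theta(z)^*\Theta(w).
\]
Setting $w=z$ shows that $\Theta$ is unitary on the circle. Hence $\|R(z)^*R(w)\|\leq\min\{T,2/|z-w|\}$. The average of this bound over $w$ is at most
\be
\frac1\pi\int_0^\pi\min\{T,\pi/\omega\}\,d\omega=1+\log T .
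\label{leb}
\ee
This proves the first bound. For the second, apply the first to $hR^*Y$.

(c) For a unit vector $v$, the numbers $v'C^ky$ and $v'C'^ky$ are Fourier coefficients of $v'RR^*y$. Moreover $\int|v'RR^*y|^2\leq\|y\|_R^2\int\|v'R\|^2=\|y\|_R^2$.

(d) Put $\phi(z)=\sum_{k\geq0}y'C'^kY\bar z^k$. Since $C^k=\int RR^*\bar z^k$, we have $\mathcal F(y)Y=\int R(R^*y)\phi$. By (b) it suffices to show that $\|\phi\|_\infty\leq c\,\ell\|y\|_R\|Y\|_R$.

Let $k_0=\lceil100T^3\rceil$. The sum of the first $k_0$ terms of $\phi$ is the convolution of $y'RR^*Y$ with $\sum_{k<k_0}\bar z^k$. By the calculation \eqref{leb}, its norm is at most $(1+\log k_0)\|y\|_R\|Y\|_R$. By (a), the remaining terms contribute at most $10T\|C^{k_0}\|\,\|y\|\,\|Y\|\leq\|y\|_R\|Y\|_R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We find a critical point by Brouwer's theorem and certify it by Theorem~\ref{thm:cert}. Throughout, $\ell\epsilon\leq c_0$ with $c_0$ sufficiently small.

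\emph{Step 1: the Gram matrix.} Let $G=\sum_{t=1}^ny_{t-1}y_{t-1}'$. Summing $y_ty_t'$ and using the recursion for $y_t$ gives
\[
G-CGC'=bVb'+CKb'+bK'C'+y_0y_0'-y_ny_n' .
\]
By \eqref{poisson}, $\sum_{k\geq0}C^{k+1}Kb'C'^k=\int R(\bar zR^*K)R^*$. Solving the Stein equation therefore gives
\[
G-n1_d=\int R\,(V-n1_m+\bar zR^*K+zK'R)\,R^*+\mathcal F(y_0)-\mathcal F(y_n).
\]
By Lemma~\ref{lem:kernel} and \eqref{cond}, $\|G-n1_d\|_{R\to R}\leq n(3\ell\epsilon+c\ell^2\epsilon^2)\leq n/2$. Hence $\|G\|\leq2n$ and $\|G^{-1}\|_{R\to R}\leq2/n$.

\emph{Step 2: nearby models.} Let $\mathcal B$ be the compact convex set of pairs $(\Delta,\Omega)$, with $\Delta$ a real $d\times m$ matrix and $\Omega$ symmetric, such that
\[
\|\Delta\|_R\leq4\epsilon,\qquad \|\Omega-1_m\|\leq4\epsilon .
\]
To such a pair we attach the VAR$(p)$ model $\theta$ in which $e_t-\Delta'y_{t-1}$ is the innovation and has variance $\Omega$. Put $W(z)=1_m-z\Delta'R(z)$. Then $\|W-1_m\|\leq4\epsilon$ on the closed unit disc, and
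\[
\det\{1_d-z(C+b\Delta')\}=\det(1_d-zC)\det W(z).
\]
Thus $\theta\in\mathfrak P$. Under $\theta$ the process $e_t$ has spectral density $W^{-1}\Omega(W^{-1})^*$, which is within $c\epsilon$ of $1_m$. This is \eqref{rel} for $\theta$.

The variance of $y_t$ under $\theta$ is $N=\int RW^{-1}\Omega(W^{-1})^*R^*$. By Lemma~\ref{lem:kernel}(b), $\|N-1_d\|_{R\to R}\leq1/2$, and the binomial series gives $\|N^{\pm1/2}\|_{R\to R}\leq2$. Standardize with respect to $\theta$ by putting
\[
\tilde y_t=N^{-1/2}y_t,\qquad \tilde e_t=\Omega^{-1/2}(e_t-\Delta'y_{t-1}).
\]
Then $\tilde y_t=\tilde C\tilde y_{t-1}+\tilde b\tilde e_t$ with $\tilde C\tilde C'+\tilde b\tilde b'=1_d$. The associated function is $\tilde R=N^{-1/2}RW^{-1}\Omega^{1/2}$. Consequently $\|\cdot\|_{\tilde R}$ and $\|\cdot\|_R$ agree up to absolute constant factors, and $\|\tilde R\|_\infty^2\leq cT$. Also,
\be
\|\tilde y_0\|_{\tilde R}^2+\|\tilde y_n\|_{\tilde R}^2+\|\tilde R\|_\infty^2\leq cn\epsilon^2 .
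\label{ends}
\ee

\emph{Step 3: the likelihood equations.} Use $(\tilde e_t,\tilde y_{t-1})$ as coordinates for $\xi_t$. Then $\Gamma_p$ becomes the identity, $L_b'$ becomes $[\tilde b,\tilde C]$, and $E_b$ becomes $E=\sum_{k\geq0}\tilde C'^k(\tilde y_0\tilde y_0'-1_d)\tilde C^k$. The equation $AU=0$ reads
\[
\sum_t\tilde y_{t-1}\tilde e_t'+\tilde C'E\tilde b=0,\qquad \sum_t\tilde e_t\tilde e_t'+\tilde b'E\tilde b=n1_m .
\]
Put $H=\tilde R^*(\tilde y_0\tilde y_0'-1_d)\tilde R$. By \eqref{poisson} for $\tilde R$, we have $\tilde C'E\tilde b=\int z\tilde RH$ and $\tilde b'E\tilde b=\int H$. Thus $\theta$ is critical iff
\begin{align*}
\Delta&=G^{-1}\Big\{K+N^{1/2}\Big(\int z\tilde RH\Big)\Omega^{1/2}\Big\},\\
\Omega&=n^{-1}\Big\{V-K'\Delta-\Delta'K+\Delta'G\Delta+\Omega^{1/2}\Big(\int H\Big)\Omega^{1/2}\Big\}.
\end{align*}
The right sides are continuous on $\mathcal B$, and $\|H\|_\infty\leq cn\epsilon^2$ by \eqref{ends}. By Lemma~\ref{lem:kernel}(b) for $\tilde R$, the first right side has $\|\cdot\|_R$-norm at most
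\[
(2/n)(n\epsilon+c\ell n\epsilon^2)\leq4\epsilon .
\]
The second is symmetric and lies within $\epsilon+c\epsilon^2\leq4\epsilon$ of $1_m$. Brouwer's theorem gives a fixed point in $\mathcal B$, and hence a critical point $\hat\theta$.

\emph{Step 4: the certificate.} In the standardized coordinates of $\hat\theta$, the matrices $E_f$ and $E_b$ are bounded above by $\sum_k\tilde C^k\tilde y_n\tilde y_n'\tilde C'^k$ and $\sum_k\tilde C'^k\tilde y_0\tilde y_0'\tilde C^k$. Lemma~\ref{lem:kernel}(c) and \eqref{ends} give $\mathcal E(\hat\theta)\leq cn\epsilon^2<n$. Theorem~\ref{thm:cert} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We verify \eqref{cond}, controlling Gaussian quadratic forms through spectral densities as in \cite{basu}. The process and $\theta_0$ have the same $\Gamma_p$. Therefore $\kappa\geq1$, and $(e_t,y_{t-1})$ is standard normal. The spectral densities of $e_t$ and $y_t$ are at most $\kappa1_m$ and $\kappa T1_d$.

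We use the Hanson--Wright inequality \cite{rv}. For a standard normal vector $g$ and $x\geq1$, with probability at least $1-2e^{-x}$,
\[
|g'Mg-\tr M|\leq c(\|M\|_F\sqrt x+\|M\|x),
\]
where $\|\cdot\|_F$ is the Frobenius norm.

Fix a unit vector $u\in\mathbb R^m$ and a vector $w\in\mathbb R^d$ with $\|w\|^2\leq T$. Write $(w'y_{t-1})_{t=1}^n=M_1g$ and $(u'e_t)_{t=1}^n=M_2g$. Then
\[
\|M_1\|_F^2\leq nT,\qquad \|M_1\|^2\leq\kappa T^2,\qquad \|M_2\|_F^2=n,\qquad \|M_2\|^2\leq\kappa .
\]
Both $w'Ku=g'M_1'M_2g$ and $u'Vu-n$ have mean zero. Each is therefore at most $c(\sqrt{\kappa nTx}+\kappa Tx)$ in absolute value, with probability at least $1-2e^{-x}$. With the same probability $(w'y_0)^2\leq2Tx$, and likewise for $y_n$.

By Lemma~\ref{lem:kernel}(a), the derivative of $R$ has norm at most $10T^{3/2}$ on the circle. Since $\|Y\|\leq\|Y\|_R$, there is a set of at most $cT^{3/2}$ points $z$ on which $\max\|R(z)^*Y\|\geq\|Y\|_R/2$ for every $Y$. Let $u$ and $v$ range over a $1/4$-net of the unit sphere of $\mathbb R^m$ with at most $9^m$ points. Let $w$ range over the real and imaginary parts of $R(z)v$. A union bound with $x=c\{m+\log(T/\delta)\}$ shows that, with probability at least $1-\delta$,
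\[
\|K\|_R+\|V-n1_m\|\leq c(\sqrt{\kappa nTx}+\kappa Tx),\qquad \|y_0\|_R^2+\|y_n\|_R^2\leq cTx .
\]
Choosing first $c_3$ and then $c_2$ large gives \eqref{cond} and $\ell\epsilon\leq c_0$.
\end{proof}

It remains to prove Theorem~\ref{thm:hard}. Apart from the notation of Section~2, symbols from here on are local to this proof. We identify $a(z)=1+a_1z+\cdots+a_dz^d$ with the real vector $(a_1,\ldots,a_d)'$, and call $a$ \emph{causal} if it has no zero in the closed unit disc. We write $\poly$ for a fixed power of $d$, whose exponent does not depend on parameters chosen later.

The first lemma merges many low degree stability tests into one affine family of polynomials. A device of this kind is also used in \cite{liu,lofberg}. Here the family must be described by values at roots of unity, so that a time series can encode it.

A \emph{test system of size} $M$ consists of $k\leq M$ sources $v_i\in[-\frac12,\frac12]$ and at most $M$ tests $(t_\alpha,I_\alpha)$. Each $t_\alpha$ lies in $[-\frac12,\frac12]$, and each $I_\alpha\subset[-M,M]$ is a closed interval. Every source is at distance at least $1/M$ from the other sources and from all the $t_\alpha$. For $\sigma\in\mathbb R^k$ put
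\[
h_\sigma(t)=\sum_{i=1}^k\frac{\sigma_i(1-v_i^2)^{1/2}}{t-v_i}.
\]
We say that $\sigma$ \emph{passes} if $\|\sigma\|\leq M$ and every $h_\sigma(t_\alpha)$ is at distance at least $1/M$ from $I_\alpha$. It \emph{fails} if $\|\sigma\|\leq M$ and $h_\sigma(t_\alpha)\in I_\alpha$ for some $\alpha$. For even $d$, the \emph{grid angles} are $2\pi j/d$ with $0<j<d/2$.

\begin{lemma}\label{lem:tests}
There is an absolute constant $c$ such that the following holds for every test system of size $M\geq c$ and every even $d\geq M^c$. Let $\vartheta_i$ be a grid angle nearest to $\arccos v_i$, and let $\gamma=M^{-15}$. There is an explicit polynomial $a^0$, with $\|a^0\|\leq\poly$ and $z^da^0(1/z)=-a^0(z)$, for which the polynomials
\[
a^\sigma(z)=a^0(z)+2\gamma\sum_{i=1}^k\sigma_i\sum_{j=1}^d\sin(j\vartheta_i)z^j
\]
have the following properties.
\begin{enumerate}
\item[(a)] If $\sigma$ passes, then $|a^\sigma(z)|\geq(1-|z|)^3/128$ for $|z|<1$.
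\item[(b)] If $\sigma$ fails, then no polynomial within $1/\poly$ of $a^\sigma$ is causal.
\end{enumerate}
\end{lemma}

\begin{proof}
Move $v_i$ to $\cos\vartheta_i$. Move each $t_\alpha$ by at most $M^{-7}$, so that the test points are at least $M^{-9}$ apart and $t_\alpha\pm\delta_\alpha$ are the cosines of two consecutive grid angles. Here $\delta_\alpha$ is of order $1/d$. For $\|\sigma\|\leq M$ these moves change $h_\sigma(t_\alpha)$ by less than $1/(4M)$.

Enlarge $I_\alpha$ by $1/(2M)$ at each end. Let $y_\alpha^\pm$ be the images of its new endpoints under $y\mapsto1+\gamma y$. Define
\[
g(u)=1+\gamma h_\sigma(u)+\sum_\alpha\chi_\alpha\Big(\frac{u-t_\alpha}{\delta_\alpha}\Big),\qquad
\chi_\alpha(w)=\frac{2(y_\alpha^-y_\alpha^+)^{1/2}w+y_\alpha^-+y_\alpha^+}{w^2-1},
\]
and put $a^\sigma(z)=(1-z^d)g(u)$, where $u=(z+1/z)/2$. For a grid angle $\omega$,
\[
(1-z^d)\frac{\sin\omega}{u-\cos\omega}=2\sum_{j=1}^d\sin(j\omega)z^j .
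\]
By partial fractions, $a^\sigma$ has the stated form.

Draw discs of radius $M^{-12}$ about the sources and the test points. They are disjoint, and $|g-1|\leq1/2$ off their interiors. So all zeros of $g$ lie in the discs, and each disc holds as many zeros as poles. A source disc holds at most one zero, which is real by symmetry.

In the disc about $t_\alpha$, put $w=(u-t_\alpha)/\delta_\alpha$ and $y=1+\gamma h_\sigma(t_\alpha)$, and drop the index $\alpha$. The function $(w^2-1)g$ is analytic there and has exactly two zeros. For $|w|\leq3$ it differs by at most $M^{O(1)}/d$ from the quadratic
\[
y(w^2-1)+2(y^-y^+)^{1/2}w+y^-+y^+ ,
\]
whose roots are
\[
\frac{-(y^-y^+)^{1/2}\pm\{(y-y^-)(y-y^+)\}^{1/2}}{y}.
\]
The numbers $y$ and $y^\pm$ lie in $[0.9,1.1]$. Put $\mu=\gamma/(4M)$. If $\sigma$ passes, or fails this particular test, then $|y-y^\pm|\geq\mu$. The roots are real in the first case and nonreal in the second. The circles of radius $\mu/2$ about them are disjoint, and on these circles the quadratic has modulus at least $\mu^2/3$. By Rouch\'e's theorem each circle encloses exactly one zero of $(w^2-1)g$.

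If $\sigma$ passes, symmetry now shows that all zeros of $g$ are real. In a given disc write $g=g_1\prod(u-u_j)/\prod(u-u_j')$, with at most two zeros $u_j$ and equally many poles $u_j'$. Then $g_1$ is analytic and has no zeros. It satisfies $|g_1|\geq1/32$ on the boundary, and hence inside. So $|g|\geq|\operatorname{Im}u|^2/32$ in the disc. There we also have $|\operatorname{Im}u|\geq(1-|z|)/2$. Since $|1-z^d|\geq1-|z|$, part (a) follows.

If $\sigma$ fails, one of the small circles bounds a disc at distance at least $\delta_\alpha\mu/3$ from the real $u$-axis. Its preimage in $|z|<1$ is a Jordan domain that contains a zero of $a^\sigma$. On its boundary both $1-|z|$ and $|g|$ are at least $1/\poly$, and so is $|a^\sigma|$. Rouch\'e's theorem gives (b).
\end{proof}

We next turn the tests into a quadratic minimization over causal polynomials. Let $\mathcal G$ be the set of grid angles other than the $\vartheta_i$. Let $W$ be a symmetric $d\times d$ matrix with eigenvalues between $1/\poly$ and $\poly$. Put
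\begin{align*}
\Pi(a)&=1+a_d+\sum_{\omega\in\mathcal G}|a(e^{i\omega})-a^0(e^{i\omega})|^2,\\
\mathcal J(a)&=\Lambda\Pi(a)+(a-a^0)'W(a-a^0).
\end{align*}
Since $\Pi(a^\sigma)=0$, the value $\mathcal J(a^\sigma)$ does not depend on $\Lambda$. Given $0\leq\beta\leq\poly$, we distinguish two cases.
\begin{enumerate}
\item[(Y)] Some $\sigma$ passes and has $\mathcal J(a^\sigma)\leq\beta$.
\item[(N)] Every $\sigma\in\mathbb R^k$ with $\mathcal J(a^\sigma)\leq\beta+6$ fails.
\end{enumerate}

\begin{lemma}\label{lem:gap}
Let $\Lambda$ be a sufficiently large power of $d$. In case (Y) there is a causal $a$ with $\mathcal J(a)\leq\beta+1$, $\|a\|\leq\poly$ and $|a(z)|\geq1/\poly$ for $|z|\leq1$. In case (N) every causal $a$ has $\mathcal J(a)\geq\beta+5$.
\end{lemma}

\begin{proof}
In case (Y) take $a(z)=a^\sigma(\varrho z)$, where $1-\varrho$ is a sufficiently small inverse power of $d$.

In case (N), suppose that $a$ is causal and $\mathcal J(a)<\beta+5$. Since $|a_d|<1$, all terms of $\Pi(a)$ are nonnegative. Hence $\|a\|\leq\poly$ and $\Pi(a)\leq\poly/\Lambda$. Let $a^\#(z)=z^da(1/z)$. The function $a^\#/a$ is analytic in the disc, has modulus one on the circle, and equals $a_d$ at the origin. Therefore
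\[
\int|a+a^\#|^2\leq\|a\|_\infty^2\int|1+a^\#/a|^2=2\|a\|_\infty^2(1+a_d)\leq\poly/\Lambda .
\]
Expand $a-a^0$ in the orthogonal basis of sines and cosines on $\{1,\ldots,d\}$. The last display bounds its cosine part. The sum in $\Pi$ bounds its sine coefficients at the angles in $\mathcal G$. Thus $a$ is within $\poly/\sqrt\Lambda$ of some $a^\sigma$. For large $\Lambda$ we get $\mathcal J(a^\sigma)\leq\beta+6$, so $\sigma$ fails. This contradicts Lemma~\ref{lem:tests}(b).
\end{proof}

The last lemma realizes $\mathcal J$ by a sample. Let $\mathsf N$ be the $d\times d$ matrix with ones on the first subdiagonal and zeros elsewhere. Let $\mathsf e$ be the first coordinate vector.

\begin{lemma}\label{lem:data}
Suppose that either
\begin{enumerate}
\item[(a)] $W=w1_d$ and $(m,p)=(1,d)$, or
\item[(b)] $W-\mathsf NW\mathsf N'\loeeq1_d/\poly$ and $(m,p)=(d,1)$.
\end{enumerate}
In time polynomial in $d$ one can construct a sample as in Theorem~\ref{thm:hard} and a number $D_0$, such that $\inf_{\mathfrak P}D<D_0-n^{1-\eta}$ in case (Y) and $\inf_{\mathfrak P}D>D_0+n^{1-\eta}$ in case (N). The same holds for the conditional deviance.
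\end{lemma}

\begin{proof}
Expand
\[
\mathcal J(a)=\Lambda\sum_{\omega\in\mathcal G}|a(e^{i\omega})|^2+a'Wa+2l'a+\mbox{const},\qquad \|l\|\leq\poly .
\]
Let $H$ be a large power of $d$. Form a scalar series $x_t$ that begins with a run of zeros and continues with the following blocks, separated by $d$ zeros.
\begin{enumerate}
\item For each $\omega\in\mathcal G$, the block $(2\Lambda/H)^{1/2}\cos(j\omega)$, $j=1,\ldots,H$.
\item In case (a) only, the single value $\sqrt w$.
\item The block $l_d/H,\ldots,l_1/H,H$, which ends the series.
\end{enumerate}
Consider the sum of squares of the residuals $x_t+\sum_ja_jx_{t-j}$. Up to errors of at most $\poly\,(1+\|a\|^2)/H$, the three kinds of block contribute
\[
\Lambda|a(e^{i\omega})|^2,\qquad w(1+\|a\|^2),\qquad H^2+2l'a .
\]
In case (a) take $X_t=x_t$, and let $Q(a)$ be this sum of squares.

In case (b) take $X_t=(x_t,\ldots,x_{t-d+1})'$. For each column $v$ of $(W-\mathsf NW\mathsf N')^{1/2}$, also insert the segment $0,v,\mathsf Nv,\ldots,\mathsf N^dv=0$ into the initial run of zeros. Call a time \emph{regular} unless it is the time at which one of these vectors $v$ enters. At regular times $X_t=\mathsf NX_{t-1}+x_t\mathsf e$, with $x_t=0$ on the inserted segments. Let $Q(a)$ be the sum of $(x_t+a'X_{t-1})^2$ over the regular times. The inserted segments contribute
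\[
\sum_{j\geq0}a'\mathsf N^j(W-\mathsf NW\mathsf N')\mathsf N'^ja=a'Wa .
\]

Round the $x_t$ and the entries of the vectors $v$ to multiples of $H^{-4}$. In both cases there is a known $q_0$ with $|q_0-H^2|\leq\poly$ such that
\[
|Q(a)-q_0-\mathcal J(a)+\beta|\leq\poly\,(1+\|a\|^2)/H\qquad\mbox{for all }a .
\]
Also $\mathcal J(a)\geq\|a\|^2/\poly-\poly$ for all $a$. For $H$ large it follows that $Q\geq H^2-\poly$ everywhere, and that
\be
Q(a)\leq q_0+4\quad\mbox{implies}\quad \|a\|\leq\poly\ \mbox{ and }\ \mathcal J(a)\leq\beta+\tfrac92 .
\label{Qsmall}
\ee
In case (Y), the polynomial of Lemma~\ref{lem:gap} has $Q(a)\leq q_0+2$.

Let $Z=ASA'$ be the residual moment matrix. We claim that there is a known $z_0>0$ such that some causal $\Phi$ has $\det Z\leq z_0$ in case (Y), while every causal $\Phi$ has $\log\det Z\geq\log z_0+H^{-2}$ in case (N). In case (a) we have $Z=Q(a)$, and the claim holds with $z_0=q_0+2$ by \eqref{Qsmall} and Lemma~\ref{lem:gap}.

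In case (b), write $\Phi=\mathsf N-\mathsf ea'+E$, where $E$ has zero first row. Let $\Omega=\sum vv'$, computed after rounding. Its eigenvalues lie between $1/\poly$ and $\poly$. Then
\[
Z=\Omega+\sum_{t\ \mathrm{regular}}r_tr_t',\qquad r_t=(x_t+a'X_{t-1})\mathsf e-EX_{t-1}.
\]
Let the subscript $22$ denote deletion of the first row and column, and let $\zeta$ range over vectors with first entry one. We have $\det Z=\det Z_{22}\cdot\min_\zeta\zeta'Z\zeta$, and
\[
Z_{22}\loeeq\Omega_{22}+(E\Omega E')_{22},\qquad \zeta'Z\zeta=\zeta'\Omega\zeta+Q(a-E'\zeta).
\]
Put $q_1=\min_\zeta\zeta'\Omega\zeta$ and $z_0=(q_1+q_0+2)\det\Omega_{22}$. Taking $E=0$ proves the claim in case (Y).

In case (N), suppose that a causal $\Phi$ has $\det Z\leq(q_1+q_0+4)\det\Omega_{22}$. Take $\zeta$ minimizing $\zeta'Z\zeta$, and put $\tilde a=a-E'\zeta$. Then $Q(\tilde a)\leq q_0+4$, so \eqref{Qsmall} applies to $\tilde a$. Since $Q(\tilde a)\geq H^2-\poly$, we also get
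\[
\|\zeta\|\leq\poly,\qquad \det Z_{22}/\det\Omega_{22}\leq1+\poly/H^2 .
\]
The second bound gives $\|E\|\leq\poly/H$. Thus $\Phi=\mathsf N_1-\mathsf e\tilde a'$ with $\|\mathsf N_1-\mathsf N\|\leq\poly/H$, and
\[
\det(1_d-z\Phi)=\det(1_d-z\mathsf N_1)\,\{1+z\tilde a'(1_d-z\mathsf N_1)^{-1}\mathsf e\}.
\]
On the circle $\|(1_d-z\mathsf N)^{-1}\|\leq d$, so this polynomial is within $\poly/H$ of $\tilde a$. It is causal, and for large $H$ its value of $\mathcal J$ is below $\beta+5$. This contradicts Lemma~\ref{lem:gap} and proves the claim.

Since $s_0=0$, we can write
\[
D=(n+p)\log\det\Sigma+\tr(\Sigma^{-1}Z)+(\log\det\Gamma-p\log\det\Sigma).
\]
The first two terms have minimum $(n+p)[\log\det\{Z/(n+p)\}+m]$ over $\Sigma$. The last term is always nonnegative. For the model of case (Y), with $\Sigma=Z/(n+p)$, it is $O(d\log H)$. Indeed, the condition number of $Z$ is $H^{O(1)}$, and the transfer function is bounded by $\poly$ because $|a(z)|\geq1/\poly$. In case (b) the latter follows from the rank one update formula for $(1_d-z\mathsf N+z\mathsf ea')^{-1}$.

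The two cases are therefore separated by at least $n/H^2-O(d\log H)$. Lengthen the initial run of zeros until $n$ is a large power of $H$. Then the separation exceeds $3n^{1-\eta}$, and $d\leq n^\eta$. Multiplying the data by $H^4$ makes them integers bounded by $n$, and shifts the infimum by a known constant. We have $S\loe0$, in case (a) because of the isolated value $\sqrt w$, and in case (b) because $Z\loeeq\Omega$ for every $\Phi$ and $\sum X_{t-1}X_{t-1}'\loeeq\Omega$. For the conditional deviance, replace $n+p$ by $n$ and omit the last term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(i)]
It is NP-hard to decide whether a graph with $k$ vertices and $k_1$ edges has a cut with at least $k_2$ edges \cite{garey}. Assume that $k$ is large and $0\leq k_2\leq k_1$, and let $\mathsf A$ be the adjacency matrix.

Put $r=12k$, $\vartheta_i=2\pi(2k+i)/r$ and $v_i=\cos\vartheta_i$. Take $M=k^{10}$, and let $d$ be the least multiple of $r$ allowed by Lemma~\ref{lem:tests}. For each $i$ use one test, with
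\[
t_i=v_i+k^{-10},\qquad I_i=\{y:|y|\leq k^{10}(1-k^{-4})\sin\vartheta_i\}.
\]
For $\|\sigma\|\leq k$ we have $h_\sigma(t_i)=k^{10}\sin\vartheta_i\,\{\sigma_i+O(k^{-7})\}$. Hence every sign vector passes. Also, if $\|\sigma\|\leq k$ and $\sigma$ does not fail, then $|\sigma_i|\geq1-2k^{-4}$ for all $i$.

Let $g_i\in\mathbb R^d$ have entries $(2/r)^{1/2}\sin(j\vartheta_i)$ for $j>d-r$, and zeros elsewhere. These vectors are orthonormal. Put
\[
W_0=\diag(j),\qquad W_1=\diag\{(j-d+r)_+\},\qquad W_2=\sum_{i,i'}\mathsf A_{ii'}g_ig_{i'}' ,
\]
and $W=(d^{-2}W_0+2kW_1+W_2)/(\gamma^2r)$. Under $Y\mapsto Y-\mathsf NY\mathsf N'$, the matrix $W_0$ goes to $1_d$, and $W_1$ goes to the identity on the last $r$ coordinates. The matrix $W_2$ goes to a matrix supported on those coordinates, with norm at most $2k$. So hypothesis (b) of Lemma~\ref{lem:data} holds.

The entries of $a^\sigma-a^0$ are odd and $r$-periodic in $j$. Pairing symmetric indices shows that the forms $W_0$, $W_1$ and $W_2$ take the values $\gamma^2d^2\|\sigma\|^2$, $\gamma^2r^2\|\sigma\|^2$ and $2\gamma^2r\,\sigma'\mathsf A\sigma$ on this vector. Thus
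\[
\mathcal J(a^\sigma)=\sigma'Y\sigma,\qquad Y=\tau1_k+2\mathsf A,\qquad \tau=2kr+1/r .
\]
At a sign vector this equals $\tau k+4k_1$ minus eight times the size of the corresponding cut. Put $\beta=\tau k+4k_1-8k_2$. If a cut of size at least $k_2$ exists, then (Y) holds.

Otherwise, let $\mathcal J(a^\sigma)\leq\beta+6$, so that $\|\sigma\|\leq k$. Suppose that $\sigma$ does not fail, and let $\bar\sigma$ be $1-2k^{-4}$ times its sign vector. Since $Y$ is diagonally dominant, each entry of $Y\bar\sigma$ has the sign of the corresponding entry of $\bar\sigma$. Hence $(\sigma-\bar\sigma)'Y\bar\sigma\geq0$, and
\[
\sigma'Y\sigma\geq\bar\sigma'Y\bar\sigma\geq(1-2k^{-4})^2(\beta+8)>\beta+6 ,
\]
because $\beta=O(k^3)$. This contradiction proves (N). Lemma~\ref{lem:data} completes the reduction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(ii)]
Take a 3-CNF formula in $\nu$ variables, with $\nu$ large. Let $k$ be the least integer with $k^2\lfloor\log_2k\rfloor\geq\nu$. Choose $3k$ distinct primes $\pi_{1i},\pi_{2i},\pi_{3i}$, $i=1,\ldots,k$, between $k$ and $k^2$. Give each variable its own address $(i,j,b)$, with $1\leq i\leq k$, $0\leq j<k$ and $0\leq b<\lfloor\log_2k\rfloor$.

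Let $\varphi$ be a polynomial of degree less than $k$ with integer values at $0,\ldots,k-1$, and hence at all integers. It stores three copies of each variable: for $s=1,2,3$, copy $s$ is the $b$th binary digit of $\varphi(j)\bmod\pi_{si}$. We impose two kinds of check. The three copies of each variable must agree. Each clause must be satisfied when its $s$th literal is read from copy $s$. By the Chinese remainder theorem, the formula is satisfiable iff some $\varphi$ meets all the checks. In that case $\varphi(0),\ldots,\varphi(k-1)$ can be taken in $[0,k^{6k}]$.

The polynomial $(k-1)!\,\varphi$ has integer coefficients. So $\varphi(t)\equiv\varphi(j)$ modulo any of our primes whenever $t\equiv j$ modulo that prime. A check involves three distinct primes. By the Chinese remainder theorem again, it is a condition on the single value $\varphi(t)$, for some integer $t\in[0,k^6]$. For each integer $t$ in this range, let $\mathcal Y_t$ be the set of integers that meet all the checks assigned to $t$.

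Suppose that a real polynomial $\varphi$ of degree less than $k$ has $\varphi(t)$ within $k^{-7k}$ of $\mathcal Y_t$ for every such $t$. Round its values at $0,\ldots,k-1$ to integers and interpolate. By Lagrange's formula, each $\varphi(t)$ changes by at most $k\cdot k^{6(k-1)}k^{-7k}<1/4$. The new polynomial therefore meets all the checks.

Take the sources $v_i=-\frac12+i/(4k)$, and define $\varphi_\sigma$ by
\[
h_\sigma(u)=\varphi_\sigma(2k^6u)\Big/\prod_{i=1}^k(u-v_i).
\]
The map $\sigma\mapsto\varphi_\sigma$ is a linear bijection onto the polynomials of degree less than $k$. In terms of coefficients, it and its inverse have norm $k^{O(k)}$. Choose $\beta=k^{O(k)}$ so that $\|\sigma\|^2\leq\beta$ whenever $\varphi_\sigma(0),\ldots,\varphi_\sigma(k-1)$ lie in $[0,k^{6k}]$. Then choose $M_1=k^{O(k)}$ so that $|\varphi_\sigma|\leq M_1$ on $[0,k^6]$ whenever $\|\sigma\|^2\leq\beta+6$.

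The points of $[-M_1,M_1]$ at distance at least $k^{-7k}$ from $\mathcal Y_t$ form $O(M_1)$ closed intervals. Forbidding $\varphi_\sigma(t)$ to lie in one of them is a test at the point $t/(2k^6)$. Together these tests form a system of size $M=k^{O(k)}$. Take $d=k^{O(k)}$ as in Lemma~\ref{lem:tests}, and $W=1_d/(2\gamma^2d)$, so that $\mathcal J(a^\sigma)=\|\sigma\|^2$. Then (Y) holds if the formula is satisfiable, and (N) holds if it is not.

Lemma~\ref{lem:data}(a) produces a scalar sample with $n=k^{O(k)}$, in time $k^{O(k)}=2^{o(\nu)}$. Finally,
\[
(\log n)^2/\log\log n=O(k^2\log k)=O(\nu).
\]
An algorithm with the running time in (ii) would therefore decide satisfiability in time $2^{o(\nu)}$.
\end{proof}

\end{document}
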